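\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\begin{document}

\title{Online Optimistic Policy Iteration with Contractive Models: Exact Tracking Gains and an Instability Window}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies online abstract dynamic programming (DP) with contraction modulus $\alpha$. If the cost function of every policy moves slowly, online value iteration (VI) and online policy iteration (PI) are both known to track the optimum. The question considered here is whether optimistic PI, which lies between them and makes $m$ evaluation sweeps per time step, does so as well. It is proved that tracking can fail if and only if $\alpha\geq(\sqrt5-1)/2$, $m\geq2$ and $\alpha^{m+1}\geq(1-\alpha)^2$. In this window the algorithm may fail even though no policy ever changes its cost. Outside the window, the worst asymptotic policy loss per unit of drift is exactly $2\alpha/\big((1-\alpha)^2-\min\{\alpha^{m+1},\alpha^2-\alpha^{m+1}\}\big)$. The exact worst case is also found when the drift is measured on the optimal costs or on the Bellman mappings. For $\alpha\geq0.725$, the instability is shown to occur in finite Markovian decision problems for all but at most two values of $m$ in the window.
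\end{abstract}

\section{Introduction}\label{s1}

Abstract dynamic programming (DP) treats Markovian decision problems (MDPs), minimax control and related problems through one monotone mapping \cite{bertsekas}. In the contractive models of \cite{denardo}, this mapping is a weighted sup-norm contraction with some modulus $\alpha<1$, and Bellman's equation can be solved by value iteration (VI) or by policy iteration (PI).

Optimistic, or modified, PI \cite{puterman} connects the two methods. It selects a greedy policy and applies the mapping of that policy $m$ times. For a fixed model, its worst-case sensitivity to errors does not depend on $m$. Evaluation errors of size $\delta$ cause an asymptotic policy loss of at most $2\alpha\delta/(1-\alpha)^2$ \cite{ampi}, and this is attained for PI \cite[Example 6.4]{ndp}, for VI \cite{scherrer} and for every $m$ \cite{lesner}. Known failures concern altered algorithms, such as asynchronous updates \cite{williams}, or multistep lookahead followed by a naive backup, which need not contract \cite{efroni}.

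When the model changes at every step, the task is to track a moving solution. Tracking bounds have been obtained for contractive fixed point iterations \cite{bernstein} and for stochastic methods of temporal-difference and $Q$-learning type \cite{walton,zhang,khodadadian}. The closest work is that of Li and Xie \cite{li}, who formulated online abstract DP. They use a different measure of change for each algorithm: the drift of the optimal costs for VI, the drift of all policy costs for PI, and the drift of the mappings themselves for optimistic PI. The second hypothesis implies the first, so it serves for both VI and PI. This suggests a question that, to the best of our knowledge, has not been raised: \emph{does slow drift of the policy costs also suffice for the algorithms between VI and PI?}

The question has content even at zero drift. Different models may assign the same cost to every policy. Such models are called properly value equivalent in reinforcement learning, and any one of them suffices for planning \cite{grimm}. The issue is then whether a planner may switch among them while it runs.

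The contributions of this paper are as follows.
\begin{enumerate}
\item The worst asymptotic policy loss of online optimistic PI is determined exactly, for all $\alpha$ and $m$, under each of the three measures of change (Theorems \ref{t1} and \ref{t2}).
\item The answer to the above question is negative precisely when $\alpha\geq(\sqrt5-1)/2$ and $2\leq m\leq 2\ln(1-\alpha)/\ln\alpha-1$ (Corollary \ref{c1}). For $\alpha=0.99$, one sweep is safe, $916$ or more sweeps are safe, and no number in between is safe.
\item For $\alpha\geq0.725$, periodic sequences of finite MDPs exhibit the instability throughout this window, except possibly at its two largest values of $m$ (Theorem \ref{t3} and Remark \ref{r5}).
\end{enumerate}

Section \ref{s2} states the problem. Section \ref{s3} derives error bounds, and Section \ref{s4} shows that they are exact. Finite MDPs are treated in Section \ref{s5}, two small examples are given in Section \ref{s6}, and Section \ref{s7} concludes.

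\section{Problem Formulation}\label{s2}

The setting is that of \cite{li}. Let $X$ be a set of states, $U(x)$ the set of controls at $x\in X$, and $\mathcal{M}$ the set of policies, that is, of functions $\mu$ with $\mu(x)\in U(x)$. For a weight $\nu:X\to(0,\infty)$, let $\mathcal{B}(X)$ be the space of functions $J:X\to\mathbb{R}$ with $\|J\|<\infty$, where
\begin{align*}
\|J\|:=\sup_{x\in X}\frac{|J(x)|}{\nu(x)},\qquad |J|_+:=\sup_{x\in X}\frac{\max\{J(x),0\}}{\nu(x)}.
\end{align*}
The model at time $k\in\mathbb{N}=\{0,1,\ldots\}$ is a mapping $H_k$. The real number $H_k(x,u,J)$ will be called the \emph{value} of the control $u$ at $x$. Define
\begin{align*}
(T_{k,\mu}J)(x):=H_k(x,\mu(x),J),\qquad (T_kJ)(x):=\inf_{u\in U(x)}H_k(x,u,J).
\end{align*}

\begin{assumption}[Monotonicity]\label{a1}
$H_k(x,u,J)\leq H_k(x,u,J')$ whenever $J\leq J'$.
\end{assumption}

\begin{assumption}[Contraction]\label{a2}
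All $T_{k,\mu}$ and $T_k$ map $\mathcal{B}(X)$ into itself, and $\|T_{k,\mu}J-T_{k,\mu}J'\|\leq\alpha\|J-J'\|$ for a constant $\alpha\in(0,1)$.
\end{assumption}

Under these assumptions $T_k$ is also a monotone contraction with modulus $\alpha$. The fixed points $J_{k,\mu}$ of $T_{k,\mu}$ and $J_k^*$ of $T_k$ are the policy cost and the optimal cost, and $J_k^*(x)=\inf_{\mu}J_{k,\mu}(x)$ \cite[Proposition 2.1.2]{bertsekas}.

For an integer $m\geq1$ and $J_0\in\mathcal{B}(X)$, \emph{online optimistic PI} is the iteration
\begin{align}
T_{k,\mu_k}J_k=T_kJ_k,\qquad J_{k+1}=T_{k,\mu_k}^mJ_k.   \label{opi}
\end{align}
Any sequence $\{(J_k,\mu_k)\}$ satisfying (\ref{opi}) is called a \emph{run}, and one application of $T_{k,\mu_k}$ is called a \emph{sweep}. The case $m=1$ is online VI. The \emph{loss} at time $k$ is
\begin{align*}
L_k:=\|J_{k,\mu_k}-J_k^*\|.
\end{align*}

For $\delta\geq0$, consider the following drift conditions, each imposed for all $k\in\mathbb{N}$:
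\begin{align}
\|J_{k+1}^*-J_k^*\|&\leq\delta,   \tag{D1}\\
\|J_{k+1,\mu}-J_{k,\mu}\|&\leq\delta,\quad\forall\mu\in\mathcal{M},   \tag{D2}\\
\|T_{k+1}J-T_kJ\|&\leq\delta,\quad\forall J\in\mathcal{B}(X).   \tag{D3}
\end{align}
Condition (D2) implies (D1) with the same $\delta$, and (D3) implies (D1) with $\delta/(1-\alpha)$. By \cite[Theorem 1]{li}, online VI satisfies $\limsup_k\|J_k-J_k^*\|\leq\delta/(1-\alpha)$ under (D1). Online PI evaluates its current policy exactly in the current model and then improves it. By \cite[Theorem 2]{li}, its asymptotic loss is at most $2\delta/(1-\alpha)$ under (D2).

For $i=1,2,3$, the \emph{tracking gain} $\Gamma_i(\alpha,m)$ is the supremum of $\limsup_kL_k$ over all runs of (\ref{opi}) on all problems satisfying Assumptions \ref{a1} and \ref{a2} and (D$i$) with $\delta=1$. By scaling, the supremum for any $\delta>0$ is $\Gamma_i\delta$. The objective is to compute the three gains. Throughout,
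\begin{align*}
\beta:=\alpha^m,\qquad s:=\frac{\alpha-\beta}{1-\alpha}=\sum_{l=1}^{m-1}\alpha^l.
\end{align*}
The following standard estimates will be used repeatedly.

\begin{lemma}\label{l1}
Let $W$ be a monotone contraction on $\mathcal{B}(X)$ with modulus $\alpha$. Then $|WJ-WJ'|_+\leq\alpha|J-J'|_+$. Moreover, with $r:=|WJ-J|_+/(1-\alpha)$,
\begin{align}
W^nJ\leq W^lJ+(\alpha^l-\alpha^n)r\nu,\qquad 0\leq l\leq n\leq\infty,   \label{tel}
\end{align}
where $W^\infty J$ is the fixed point of $W$ and $\alpha^\infty=0$.
\end{lemma}
\begin{proof}
With $c=|J-J'|_+$, one has $WJ\leq W(J'+c\nu)\leq WJ'+\alpha c\nu$. Hence $W^{j+1}J-W^jJ\leq\alpha^j(1-\alpha)r\nu$, and summation over $l\leq j<n$ gives (\ref{tel}).
\end{proof}

\section{Error Bounds for Online Optimistic Policy Iteration}\label{s3}

This section shows that each drift condition leads to a scalar recursion for a bound on the loss. The three rates are
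\begin{align}
\lambda_1:=\alpha+\frac{\alpha^2-\alpha^{m+1}}{1-\alpha}=\sum_{l=1}^m\alpha^l,\qquad
\lambda_2:=\alpha+\frac{\alpha^{m+1}}{1-\alpha},\qquad \lambda_3:=\alpha.   \label{rates}
\end{align}
As in the static analyses of \cite{ampi} and \cite[Section 2.5.2]{bertsekas}, the error is split into a distance and a residual. The new step is inequality (\ref{key}), which controls the residual after a change of model using only the policy costs.

\begin{theorem}\label{t1}
Under Assumptions \ref{a1} and \ref{a2} and condition (D$i$), $i\in\{1,2,3\}$, every run of (\ref{opi}) satisfies, for all $k\in\mathbb{N}$,
\begin{align}
L_k\leq\frac{2\alpha}{1-\alpha}\Big(\lambda_i^k\|J_0-J_0^*\|+\delta\sum_{j=0}^{k-1}\lambda_i^j\Big).   \label{ub}
\end{align}
\end{theorem}

\begin{proof}
Define
\begin{gather*}
a_k:=|J_k-J_k^*|_+,\qquad b_k:=|J_k^*-J_k|_+,\qquad r_k:=\frac{|T_kJ_k-J_k|_+}{1-\alpha},\\
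p_k:=a_k+r_k,\qquad q_k:=\frac{a_k+b_k}{1-\alpha}.
\end{gather*}
Lemma \ref{l1} gives $T_kJ_k\leq J_k^*+\alpha a_k\nu$. Thus $(1-\alpha)r_k\leq\alpha a_k+b_k$, that is, $p_k\leq q_k$. Since $T_{k,\mu_k}J_k=T_kJ_k$, inequality (\ref{tel}) with $l=1$ yields
\begin{align}
T_{k,\mu_k}^nJ_k\leq J_k^*+\big(\alpha a_k+(\alpha-\alpha^n)r_k\big)\nu,\qquad 1\leq n\leq\infty.   \label{sweep}
\end{align}
Taking $n=\infty$ and using $J_{k,\mu_k}\geq J_k^*$, one obtains
\begin{align}
L_k\leq\alpha p_k\leq\alpha q_k.   \label{loss}
\end{align}
Let $\rho=\delta$ if $i=1,2$, and $\rho=\delta/(1-\alpha)$ if $i=3$, so that $\|J_{k+1}^*-J_k^*\|\leq\rho$. By (\ref{sweep}) with $n=m$, and by $J_{k+1}\geq T_k^mJ_k$,
\begin{align}
a_{k+1}\leq\alpha a_k+(\alpha-\beta)r_k+\rho,\qquad b_{k+1}\leq\beta b_k+\rho.   \label{ab}
\end{align}

\emph{Case $i=1$.} Insert $(\alpha-\beta)r_k\leq s(\alpha a_k+b_k)$ into (\ref{ab}) and add the two inequalities. As $\alpha+\alpha s=s+\beta=\lambda_1$, the result is
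\begin{align*}
q_{k+1}\leq\lambda_1q_k+\frac{2\delta}{1-\alpha}.
\end{align*}

\emph{Case $i=2$.} Write $\mu=\mu_k$. By (D2) and (\ref{tel}) with $l=m$ and $n=\infty$,
\begin{align*}
J_{k+1,\mu}\leq J_{k,\mu}+\delta\nu\leq J_{k+1}+(\beta r_k+\delta)\nu.
\end{align*}
In the other direction, because $J_{k,\mu}\geq J_k^*$,
\begin{align*}
|J_{k+1}-J_{k+1,\mu}|_+\leq\beta|J_k-J_{k,\mu}|_++\delta\leq\beta a_k+\delta.
\end{align*}
Hence $T_{k+1}J_{k+1}\leq T_{k+1,\mu}J_{k+1}\leq J_{k+1,\mu}+\alpha(\beta a_k+\delta)\nu$, and so
\begin{align}
(1-\alpha)r_{k+1}\leq\beta r_k+\alpha\beta a_k+(1+\alpha)\delta.   \label{key}
\end{align}
Divide by $1-\alpha$ and add the first inequality of (\ref{ab}). The coefficients of $a_k$ and $r_k$ both equal $\lambda_2$, whence
\begin{align*}
p_{k+1}\leq\lambda_2p_k+\frac{2\delta}{1-\alpha}.
\end{align*}

\emph{Case $i=3$.} Here $T_{k+1}J_{k+1}\leq T_kJ_{k+1}+\delta\nu\leq T_{k,\mu_k}^{m+1}J_k+\delta\nu$. By (\ref{tel}), $r_{k+1}\leq\beta r_k+\delta/(1-\alpha)$. Together with (\ref{ab}), this gives
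\begin{align*}
p_{k+1}\leq\alpha p_k+\frac{2\delta}{1-\alpha}.
\end{align*}

In each case (\ref{ub}) follows by iteration, using (\ref{loss}) and $p_0\leq q_0\leq2\|J_0-J_0^*\|/(1-\alpha)$.
\end{proof}

\begin{remark}\label{r1}
Since $\|J_k-J_k^*\|\leq\max\{p_k,b_k\}$, the proof also gives
\begin{align*}
\limsup_{k\to\infty}\|J_k-J_k^*\|\leq\frac{2\delta}{(1-\alpha)(1-\lambda_i)}\qquad\text{if }\lambda_i<1.
\end{align*}
The estimate under (D3) in \cite[Theorem 4]{li} contains sums over all past times, which \cite[Remark 3]{li} interprets as an accumulation of errors. The case $i=3$ shows that no accumulation takes place. It also bounds the loss without the hypothesis on powers of $T_{k,\mu}$ used in \cite[Theorem 5]{li}.
\end{remark}

\begin{remark}\label{r2}
The definitions of $p_k$ and $q_k$ do not involve $m$. If $m_k$ sweeps are made at time $k$, then (\ref{ub}) therefore remains valid with $m=\sup_km_k$ for $i=1$, with $m=\min_km_k$ for $i=2$, and without change for $i=3$.
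\end{remark}

\section{Exact Tracking Gains}\label{s4}

This section proves that Theorem \ref{t1} describes the worst case exactly. The first lemma converts additive errors into drift.

\begin{lemma}\label{l2}
Let $\{\hat H_k\}$ satisfy Assumptions \ref{a1} and \ref{a2}, and mark its mappings and costs with a hat. Suppose that $V_k\in\mathcal{B}(X)$ and $\mu_k\in\mathcal{M}$ satisfy
\begin{align}
\hat T_{k,\mu_k}V_k=\hat T_kV_k,\qquad \|V_{k+1}-\hat T_{k,\mu_k}^mV_k\|\leq\delta.   \label{pert}
\end{align}
Then there are $\varphi_k\in\mathcal{B}(X)$ with $\|\varphi_{k+1}-\varphi_k\|\leq\delta$ and models $H_k$ satisfying the same assumptions, such that $J_{k,\mu}=\hat J_{k,\mu}+\varphi_k$ for all $\mu$, $J_k^*=\hat J_k^*+\varphi_k$, and $\{(V_k+\varphi_k,\mu_k)\}$ is a run of (\ref{opi}).
\end{lemma}
\begin{proof}
Set $\varphi_0=0$, $\varphi_{k+1}=\varphi_k+\hat T_{k,\mu_k}^mV_k-V_{k+1}$, and $H_k(x,u,J)=\varphi_k(x)+\hat H_k(x,u,J-\varphi_k)$. All claims follow from the identity $T_{k,\mu}(V+\varphi_k)=\hat T_{k,\mu}V+\varphi_k$.
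\end{proof}

The second lemma contains the main construction.

\begin{lemma}\label{l3}
Let $\delta\geq0$ and $p>0$ satisfy
\begin{align}
(1-\alpha)(1-\lambda_i)p\leq2\delta\leq(1-\alpha)p,\qquad i=1,2.   \label{feas}
\end{align}
Then there is a problem satisfying Assumptions \ref{a1} and \ref{a2} and (D2), with countably many states and at most three controls per state, which has a run with $L_k\geq\alpha p$ for all $k$.
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

The main result can now be stated. Write $[t]_+=\max\{t,0\}$ and interpret $2\alpha/0$ as $\infty$.

\begin{theorem}\label{t2}
For all $\alpha\in(0,1)$ and $m\geq1$,
\begin{align}
\Gamma_1&=\frac{2\alpha}{\big[(1-\alpha)^2-(\alpha^2-\alpha^{m+1})\big]_+},   \label{g1}\\
\Gamma_2&=\frac{2\alpha}{\big[(1-\alpha)^2-\min\{\alpha^{m+1},\,\alpha^2-\alpha^{m+1}\}\big]_+},   \label{g2}\\
\Gamma_3&=\frac{2\alpha}{(1-\alpha)^2}.   \label{g3}
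\end{align}
Whenever $\Gamma_i=\infty$, some problem satisfying (D$i$) with $\delta=0$ has a run with $\inf_kL_k>0$.
\end{theorem}

\begin{proof}
The right-hand sides equal $2\alpha/\big((1-\alpha)[1-\lambda]_+\big)$ with $\lambda=\lambda_1$, $\min\{\lambda_1,\lambda_2\}$ and $\lambda_3$, respectively. They are upper bounds by Theorem \ref{t1}, since (D2) implies (D1). It remains to prove the lower bounds. All constructions use $\nu\equiv1$.

\emph{Condition (D1).} Let $b=\delta/(1-\beta)$, choose $a_0\geq0$, and put $a_{k+1}=\lambda_1a_k+sb+\delta$. Equivalently,
\begin{align*}
a_{k+1}+b=\lambda_1(a_k+b)+2\delta.
\end{align*}
Take three states $t,x_0,x_1$. At time $k$, write $x=x_{k\bmod2}$ and let $y$ be the other one of $x_0,x_1$. In the model $\hat H_k$, state $t$ has one control, with value $\alpha J(t)$. Each $z\in\{x,y\}$ has a control \emph{stay} with value $\alpha(a_k+b)+\alpha J(z)$. It also has a control \emph{move}, with value $\alpha J(y)$ at $x$ and $\alpha J(t)$ at $y$. Stage costs are nonnegative and moving is free, so $\hat J_k^*=0$.

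Let $V_k(t)=V_k(x)=-b$ and $V_k(y)=a_k$. The policy $\mu_k$ that stays at $x$ and moves at $y$ is greedy. After $m$ sweeps, the entries at $t$ and $y$ equal $-\beta b=-b+\delta$, and the entry at $x$ equals $\lambda_1(a_k+b)-\beta b=a_{k+1}-\delta$. Thus (\ref{pert}) holds, and Lemma \ref{l2} gives a run under (D1) with
\begin{align*}
L_k=\frac{\alpha(a_k+b)}{1-\alpha}.
\end{align*}
If $\lambda_1<1$, this tends to $2\alpha\delta/((1-\alpha)(1-\lambda_1))$. If $\lambda_1\geq1$, take $\delta=0$. Then $L_k=\alpha\lambda_1^ka_0/(1-\alpha)$ with $a_0$ arbitrary.

\emph{Condition (D2).} Let $\lambda=\min\{\lambda_1,\lambda_2\}$. If $\lambda<1$, apply Lemma \ref{l3} with $\delta=1$ and $p=2/((1-\alpha)(1-\lambda))$. If $\lambda\geq1$, apply it with $\delta=0$ and arbitrary $p>0$.

\emph{Condition (D3).} Let $r=2\delta/((1-\alpha)(1-\beta))$, $a=sr$ and $X=\mathbb{N}\cup\{y\}$. Denote by $\chi_j$ the indicator of $\{0,\ldots,j\}$. A state $n\in\mathbb{N}$ has one control, with value $g_k(n)+\alpha J(\max\{n-1,0\})$, where
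\begin{align*}
g_0=(1-\alpha)r\chi_0,\qquad g_{k+1}=g_k+2\delta\chi_{(k+1)m}.
\end{align*}
At $y$ one may stay, with value $\alpha J(y)$, or jump to any $n\in\mathbb{N}$, with value $\alpha a+\alpha J(n)$. Hence $J_k^*(y)=0$. Start from $J_0=0$ on $\mathbb{N}$ and $J_0(y)=a$.

On $\mathbb{N}$, one sweep turns a residual $c\chi_j$ into $\alpha c\chi_{j+1}$. Since $\beta(1-\alpha)r+2\delta=(1-\alpha)r$, induction shows that, on $\mathbb{N}$,
\begin{align*}
T_kJ_k-J_k=(1-\alpha)r\chi_{km},\qquad T_k^lJ_k=J_k+(1-\alpha)r\sum_{j=0}^{l-1}\alpha^j\chi_{km+j}.
\end{align*}
In particular, $J_k\geq0$ on $\mathbb{N}$, $J_k(km)=0$, and the entry at $km$ after $l$ sweeps is $(1-\alpha^l)r$. If $J_k(y)=a$, then the jump to $km$ is greedy, and it gives $J_{k+1}(y)=\alpha a+(\alpha-\beta)r=a$. Therefore
\begin{align*}
L_k\geq J_{k,\mu_k}(y)=\alpha(a+r)=\frac{2\alpha\delta}{(1-\alpha)^2}.
\end{align*}
Finally, subtract $k\delta$ from every stage cost at time $k$. This shifts each $J_k$ by a constant and changes neither the greedy policies nor the losses. Every stage cost now changes by $\pm\delta$ per step, so (D3) holds.
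\end{proof}

\begin{corollary}\label{c1}
$\Gamma_2(\alpha,m)=\infty$ if and only if
\begin{align*}
\alpha\geq\frac{\sqrt5-1}{2}\qquad\text{and}\qquad 2\leq m\leq m^*(\alpha):=\Big\lfloor\frac{2\ln(1-\alpha)}{\ln\alpha}\Big\rfloor-1.
\end{align*}
\end{corollary}
\begin{proof}
By (\ref{g2}), the gain is infinite exactly when $\alpha^{m+1}\geq(1-\alpha)^2$ and $\alpha^2-\alpha^{m+1}\geq(1-\alpha)^2$. The first inequality means $m\leq m^*(\alpha)$, and the second excludes $m=1$. They imply $\alpha^2\geq1-\alpha$, by the second if $m=2$ and by the first if $m\geq3$. Conversely, if $\alpha^2\geq1-\alpha$ and $m\geq2$, then $\alpha^2-\alpha^{m+1}\geq\alpha^2(1-\alpha)\geq(1-\alpha)^2$.
\end{proof}

\begin{remark}\label{r3}
The gains do not depend on how ties are broken. Given a run, add $\epsilon>0$ to the value of each control that $\mu_k$ does not use at time $k$. The run is then the only one from $J_0$, while the drifts and the losses change by $O(\epsilon/(1-\alpha))$.
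\end{remark}

\begin{remark}\label{r4}
Capping the evaluation, in the manner of Bertsekas and Yu \cite{yu}, removes the window. If $J_{k+1}=\min\{T_kJ_k,T_{k,\mu_k}^mJ_k\}$, then (D1) gives $a_{k+1}\leq\alpha a_k+\delta$ and $b_{k+1}\leq\alpha b_k+\delta$ in the proof of Theorem \ref{t1}. By (\ref{loss}), $\limsup_kL_k\leq2\alpha\delta/(1-\alpha)^2$ for every $m$.
\end{remark}

\section{Finite-State Discounted MDPs}\label{s5}

The lower bounds for $\Gamma_1$ and $\Gamma_3$ use deterministic MDPs, whereas Lemma \ref{l3} uses nonlinear mappings and infinitely many states. This section shows that the instability under (D2) does not depend on either feature.

\begin{theorem}\label{t3}
Let $m\geq2$. In each of the following cases there is a periodic sequence of MDPs, with finitely many states and controls and discount factor $\alpha$, which satisfies (D2) and has a run with $L_k\geq\alpha$ for all $k$:
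\begin{enumerate}
\item[(a)] $\alpha^m(\alpha-\alpha^m)>4(1-\alpha)^2$ and $\delta=0$;
\item[(b)] $\alpha^{m+1}(\alpha-\alpha^m)\geq(1-\alpha)^2$ and $\delta>0$ is arbitrarily small.
\end{enumerate}
\end{theorem}

\begin{proof}
Every value below has the form $g+\sum_yP(y)J(y)$ with $g\geq0$, $P\geq0$ and $\sum_yP(y)\leq\alpha$. This is a discounted MDP with transition probabilities $P(y)/\alpha$, once the missing probability is sent to a cost-free absorbing state at which $J_0=0$.

\emph{Common part.} An integer $N\geq2$ and a level $\Lambda$ with $\alpha\beta\Lambda\geq1-\alpha$ will be specified later. Put $q=(1-\alpha)/\Lambda\leq\alpha\beta$. For $j$ modulo $N$, take states $w_j$, $z_j=c_{j,0}$ and $c_{j,1},\ldots,c_{j,m}$. For $l\geq1$, state $c_{j,l}$ has one control, with value $\alpha J(c_{j,l-1})$. State $w_j$ has two controls, whose values at time $k$ are
\begin{align*}
\textit{rise}:\ 1-\alpha+\alpha J(w_j),\qquad
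\textit{follow}:\ \begin{cases}(q/\beta)J(c_{j-1,m}),&k\equiv j,\\ qJ(z_{j-1}),&k\not\equiv j.\end{cases}
\end{align*}
The equations at the states $c_{j,l}$ force $J(c_{j,m})=\beta J(z_j)$ for any policy cost $J$. Thus the two forms of \emph{follow} give the same policy costs.

The controls at $z_j$ will be chosen so that $J_k^*(z_j)\leq\Lambda$, and so that the following property holds for some numbers $y_0,\ldots,y_N\geq0$ with $y_0=y_N=\Lambda$.

(P) Let $n=(k-j)\bmod N$. Suppose that $J_k\geq0$, $J_k(z_j)=y_n$, $J_k(w_k)=0$, and that \emph{rise} is used at $w_k$. Then some greedy control at $z_j$ gives $J_{k+1}(z_j)=y_{n+1}$. For $n=0$, its value is identically zero.

Granting this, one can maintain the conditions
\begin{align}
J_k\geq0,\quad J_k(w_k)=0,\quad J_k(c_{k-1,m})=\beta\Lambda,\quad J_k(z_j)=y_{(k-j)\bmod N}\ \ \forall j.   \label{inv}
\end{align}
Choose $J_0$ to satisfy them, and assume them at time $k$. Both controls at $w_k$ have value $1-\alpha$; select \emph{rise}. At $w_{k+1}$, \emph{follow} has value $q\Lambda=1-\alpha$ and is greedy; select it. Use the controls from (P) at the states $z_j$ and any greedy controls elsewhere. The entry at $z_k$ vanishes from the first sweep on, so $J_{k+1}(w_{k+1})=0$ because $m\geq2$. Also $J_{k+1}(c_{k,m})=\beta J_k(z_k)=\beta\Lambda$. This proves (\ref{inv}) at time $k+1$.

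Along this run, $J_{k,\mu_k}(w_k)=1$ and $J_k^*(w_k)\leq q\Lambda=1-\alpha$, so $L_k\geq\alpha$. It remains to construct the controls at $z_j$. Note that in (P) the entry at $w_k$ after $m-1$ sweeps is $1-\alpha^{m-1}$.

\emph{Case (a).} Since $\beta(\alpha-\beta)\leq\alpha^2/4$, the hypothesis gives $\alpha>4/5$. Put $\theta=2(1-\alpha)$ and
\begin{align*}
y_1=0,\qquad y_{n+1}=(1-\theta)y_n+\tfrac12(1-\alpha^{m-1}),\quad n\geq1.
\end{align*}
The limit of $y_n$ is $(1-\alpha^{m-1})/(4(1-\alpha))$, which exceeds $(1-\alpha)/(\alpha\beta)$ by hypothesis. Choose $N$ with $\alpha\beta y_N\geq1-\alpha$, and set $\Lambda=y_0=y_N$.

State $z_j$ has controls $0,\ldots,N-1$. Let
\begin{align*}
B_0(J)=0,\qquad B_u(J)=(1-\theta)y_u+\tfrac12J(w_{j+u}),\quad u\geq1.
\end{align*}
At time $k$, the control $n=(k-j)\bmod N$ has value $B_n(J)$. Every other control $u$ has value $(1-\theta)J(z_j)+\theta B_u(J)$, whose coefficients sum to at most $1-\theta/2=\alpha$. Both forms lead to the fixed point equation $J(z_j)=B_u(J)$. Hence no policy cost depends on $k$. Using control $0$ and \emph{follow} everywhere costs nothing, so $J_k^*=0$.

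In the situation of (P), control $n$ has value at most $(1-\theta)y_n$, and all others have value at least $(1-\theta)y_n$. So control $n$ is greedy, and $m$ sweeps give $y_{n+1}$.

\emph{Case (b).} Take $\Lambda=s$, so that the hypothesis reads $\alpha\beta\Lambda\geq1-\alpha$. Let $N=2K$ and $v_n=\alpha s\min\{n,N-n\}/K$. At $z_j$ one may jump to any $w_i$, with value $\alpha s+\alpha J(w_i)$, or stop. With $n=(k-j)\bmod N$, stopping has value $v_n$ if $n\leq K$, and $(1-\alpha)v_n+\alpha J(z_j)$ if $n>K$. In both cases its fixed point equation is $J(z_j)=v_n$, so $J_k^*(z_j)\leq\Lambda$.

Set $y_n=v_{n-1}$ for $1\leq n\leq K$ and $y_n=s$ otherwise. In the situation of (P), stopping is greedy for $n<K$ and gives $y_{n+1}$. For $n\geq K$, every control has value at least $\alpha s$. The jump to $w_k$ is therefore greedy, and it gives $\alpha s+\alpha(1-\alpha^{m-1})=s$. This proves (P).

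The policy costs are those of the models in which stopping always has value $v_n$ and \emph{follow} always has its second form. Two consecutive such models differ only in their stage costs, by at most $\alpha s/K$. Thus (D2) holds with $\delta=\alpha s/(K(1-\alpha))$, and $K$ is arbitrary.
\end{proof}

\begin{remark}\label{r5}
If $\alpha+\alpha^4\geq1$, which holds for $\alpha\geq0.725$, then case (b) covers all $m$ with $2\leq m\leq m^*(\alpha)-2$. Indeed, with $t=\alpha^{m-1}\leq\alpha$, the left side of (b) is $\alpha^3t(1-t)$. If $t\geq1-\alpha$, this is at least $\alpha^4(1-\alpha)\geq(1-\alpha)^2$. If $t\leq1-\alpha$, it is at least $\alpha^{m+3}\geq(1-\alpha)^2$. For $\alpha\geq0.9$, case (a) covers all $m\geq2$ with $\alpha^m\geq5(1-\alpha)^2$, because the concave function $\beta(\alpha-\beta)$ exceeds $4(1-\alpha)^2$ at both $\beta=5(1-\alpha)^2$ and $\beta=\alpha^2$.
\end{remark}

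\section{Examples}\label{s6}

Part of the window is already visible with two deterministic models, two policies and no ties.

\begin{example}[Two Alternating Routes]\label{e1}
Take states $z=c_0,c_1,\ldots,c_m$, where $c_l$ has the single value $\alpha J(c_{l-1})$ for $l\geq1$. At $z$ one may stay, with value $1-\alpha+\alpha J(z)$, or leave for free. Leaving has value $0$ at even times, when it terminates the process. It has value $\alpha J(c_m)$ at odd times, when it enters a free loop back to $z$. In both models the leaving policy costs $0$, and the staying policy costs $\alpha^l$ from $c_l$. So (D2) holds with $\delta=0$, and online VI and online PI converge.

Suppose that $\alpha^{m+1}(1-\alpha^m)>1-\alpha$, and start (\ref{opi}) with $J_0(z)=1-\beta$. The algorithm first leaves, which gives $J_1(z)=0$ and $J_1(c_m)=\beta(1-\beta)$. At time $1$, leaving has value $\alpha\beta(1-\beta)$ and staying has the smaller value $1-\alpha$. The algorithm stays, and $J_2(z)=1-\beta$. It therefore returns the wrong policy at every odd time. For $\alpha=0.9$ this happens for $2\leq m\leq19$, while the full window is $2\leq m\leq42$.
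\end{example}

\begin{example}[Varying Computational Power]\label{e2}
In Example \ref{e1}, keep only the states $z$ and $c_1$, with the loop passing through $c_1$. Make one sweep at even times and $M$ sweeps at odd times. Starting from $J_0(z)=1-\alpha^M$, the same calculation gives a cycle whenever $\alpha^2(1-\alpha^M)>1-\alpha$. For $\alpha>(\sqrt5-1)/2$, this holds for all large $M$. Thus alternating between two numbers of sweeps can destroy tracking even though each is safe on its own.
\end{example}

\section{Conclusion}\label{s7}

The worst-case tracking loss of online optimistic PI has been computed under drift of the optimal costs, of the policy costs, and of the Bellman mappings. In the last case it does not depend on the number of sweeps. Under drift of the policy costs, where both VI and PI track the optimum, it is infinite exactly on an explicit window of intermediate values of $m$. The formula for $\Gamma_2$ is exact for the class of monotone contractive models. For the subclass of MDPs, the window has been located to within two sweeps when $\alpha\geq0.725$. The exact gain of that subclass under (D2) remains open.

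\section*{Appendix}

\noindent\emph{Proof of Lemma \ref{l3}:}

The states $w_j$ below adapt the chain used for static lower bounds in \cite[Example 6.4]{ndp} and \cite{scherrer,lesner}. There, external errors make a costly self-loop look greedy. Here the iteration can supply the errors itself. At time $k$, an overestimate at a state $z_k$ is corrected, but part of it survives in a delay line. The next model reads this remainder, which makes the self-loop at $w_{k+1}$ greedy. Evaluating that loop sustains the overestimates at the later states $z_j$.

\emph{Step 1: Constants.} Define
\begin{gather*}
b=\frac{\delta}{1-\beta},\qquad C=\frac{(1-\alpha)p-2\delta}{1-\beta}\geq0,\qquad r=C+b,\qquad a=p-r,\\
h=(1-\alpha)C-\alpha b,\qquad A=C-\beta r+\delta,\qquad d=\min\{\beta,1-\alpha\}\,C.
\end{gather*}
From $(1-\alpha)p=(1-\beta)r+\delta$ one obtains
\begin{align}
(1-\alpha)a=(\alpha-\beta)r+\delta=A-h.   \label{id}
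\end{align}
In particular, $a\geq0$ and $A\geq h\geq-b$. The following inequalities will be needed:
\begin{align}
h\leq\alpha A,\qquad h\leq d+\alpha(\beta a+\delta),   \label{greedy}\\
d\leq\alpha^2(1-\beta)p\qquad\text{if }m\geq2.   \label{gap}
\end{align}

Condition (\ref{feas}) for $i=1$ reads $(1-\alpha-\alpha(1-\beta))p\leq2\delta$, that is, $C\leq\alpha p$. This is equivalent to $h\leq\alpha a$, and hence by (\ref{id}) to $h\leq\alpha A$.

The second inequality in (\ref{greedy}) is clear if $d=(1-\alpha)C$. If $d=\beta C$, then
\begin{align*}
h-d-\alpha(\beta a+\delta)&=(1-\alpha)(1-\beta)C-\alpha\beta p-2\alpha\delta\\
&=\big((1-\alpha)^2-\alpha\beta\big)p-2\delta,
\end{align*}
which is nonpositive by (\ref{feas}) for $i=2$.

For (\ref{gap}), use $p\geq(1-\beta)C/(1-\alpha)$ and $\beta\leq\alpha^2$ to get $\alpha^2(1-\beta)p\geq\omega C$, where
\begin{align*}
\omega:=(1-\alpha)(\alpha+\alpha^2)^2=\alpha^2\big(1+\alpha(1-\alpha-\alpha^2)\big).
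\end{align*}
If $\alpha+\alpha^2\geq1$, then $\omega\geq1-\alpha$. Otherwise $\omega\geq\alpha^2\geq\beta$. In both cases $\omega C\geq d$.

\emph{Step 2: The models.} Let $\nu\equiv1$. For every $j\in\mathbb{Z}$, take states $w_j$, $z_j=c_{j,0}$ and $c_{j,1},\ldots,c_{j,m}$. A base model is given by the following controls and values:
\begin{align*}
\begin{array}{lll}
c_{j,l},\ l\geq1: & \text{one control}, & \alpha J(c_{j,l-1});\\[2pt]
w_j: & \textit{rise}, & (1-\alpha)C+\alpha J(w_j);\\[2pt]
w_j: & \textit{follow}, & S_j(J):=\min\{\alpha J(w_{j-1}),\ d+\alpha J(c_{j-1,m})\};\\[2pt]
z_j: & \textit{stop}, & \alpha J(z_j);\\[2pt]
z_j: & \textit{hold}_e,\ e\in\{0,1\}, & \alpha(a+b)+\alpha\sup\{J(w_n):\ n=j\text{ or }n\equiv e\ (\mathrm{mod}\ 2)\}.
\end{array}
\end{align*}
If $m=1$, let $\hat H_k$ be the base model. If $m\geq2$, obtain $\hat H_k$ from it by two changes. The value of \emph{stop} at $z_k$ becomes $\min\{0,\alpha J(w_{k+1})\}$. The value of \emph{follow} at $w_{k+1}$ becomes $\min\{S_{k+1}(J),G_k(J)\}$, where
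\begin{align*}
G_k(J):=\max\{\alpha J(w_{k-1}),\ \alpha J(z_k),\ d-\alpha C+\alpha J(w_k)\}.
\end{align*}
All these values are monotone and $\alpha$-Lipschitz in $J$, and at $J=0$ they are nonnegative and uniformly bounded. Hence Assumptions \ref{a1} and \ref{a2} hold, all policy costs are nonnegative, and for every constant $t\geq0$,
\begin{align}
J\geq-t\quad\Longrightarrow\quad \hat H_k(x,u,J)\geq-\alpha t\ \text{ for all }x,u.   \label{floor}
\end{align}

\emph{Step 3: The policy costs do not depend on $k$.} Only $m\geq2$ needs proof. Fix a policy $\pi$ and let $J\geq0$ be its cost in the base model. It suffices to check that $J$ also solves the fixed point equation of $\pi$ in $\hat H_k$.

If $\pi$ stops at $z_k$, then $J(z_k)=0=\min\{0,\alpha J(w_{k+1})\}$, so the first change has no effect. The second has no effect if $S_{k+1}(J)\leq G_k(J)$, which is verified in three cases.
\begin{enumerate}
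\item Suppose $\pi$ follows at $w_k$. Then $J(w_k)\leq\alpha J(w_{k-1})\leq J(w_{k-1})$, so $S_{k+1}(J)\leq\alpha J(w_{k-1})\leq G_k(J)$.
\item Suppose $\pi$ rises at $w_k$ and stops at $z_k$. Then $J(w_k)=C$ and $J(c_{k,m})=0$, so $S_{k+1}(J)\leq d\leq G_k(J)$.
\item Suppose $\pi$ rises at $w_k$ and holds at $z_k$. Then $J(z_k)\geq\alpha(a+b)+\alpha C=\alpha p$. By (\ref{gap}), $S_{k+1}(J)\leq d+\alpha\beta J(z_k)\leq\alpha J(z_k)\leq G_k(J)$.
\end{enumerate}
Thus $\hat J_{k,\pi}$ is independent of $k$. The policy that always stops and follows has cost zero, so $\hat J_k^*=0$.

\emph{Step 4: The run.} Bounded functions $V_k$ will be constructed that satisfy (\ref{pert}) and
\begin{align}
\begin{gathered}
V_k\geq-b,\qquad V_k(w_{k-1})=A,\qquad V_k(w_j)=-b\ \ (j\neq k-1),\\
V_k(c_{k-1,m})=\beta a+\delta,\qquad V_k(z_j)=a\ \ (j\geq k).
\end{gathered}   \label{inv2}
\end{align}
Define $V_0$ by (\ref{inv2}), with zero in the unspecified entries. Given $V_k$, choose a greedy policy $\mu_k$ as follows.
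\begin{itemize}
\item At $w_k$, select \emph{rise}. Its value is $h$, and $S_k(V_k)\geq h$ by (\ref{greedy}).
\item At $w_j$, $j\neq k$, select \emph{follow}. Its value is at most $\alpha V_k(w_{j-1})=-\alpha b$, which is minimal by (\ref{floor}).
\item At $z_j$, $j>k$, select $\textit{hold}_e$ with $e\equiv k\pmod 2$. Its supremum does not involve $w_{k-1}$, so its value is $\alpha a$. The other two values are at least $\alpha a$.
\item At $z_k$, if $m\geq2$, select \emph{stop}, whose value $-\alpha b$ is minimal.
\item At the remaining states, select any greedy control.
\end{itemize}

Write $V^l=\hat T_{k,\mu_k}^lV_k$. By (\ref{floor}), $V^l\geq-\alpha^lb$. Also $V^l(w_k)=C-\alpha^lr$ for all $l\geq0$. It is claimed that, for $1\leq l\leq m$,
\begin{align}
V^l(w_j)=-\alpha^lb\ \ (j\neq k),\qquad\text{and, if }m\geq2,\quad V^l(z_k)=-\alpha^lb.   \label{low}
\end{align}
The case $l=1$ was just shown. Assume (\ref{low}) for some $l<m$. Only upper bounds are needed at $l+1$. For $j\notin\{k,k+1\}$, they follow from $V^{l+1}(w_j)\leq\alpha V^l(w_{j-1})$, and for $z_k$ from $V^{l+1}(z_k)\leq\alpha V^l(w_{k+1})$. Finally,
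\begin{align*}
V^{l+1}(w_{k+1})\leq G_k(V^l)=\max\{-\alpha^{l+1}b,\ d-\alpha^{l+1}C-\alpha^{l+1}b\}=-\alpha^{l+1}b,
\end{align*}
since $d\leq\beta C\leq\alpha^{l+1}C$. This proves (\ref{low}).

Consequently, in every sweep the supremum in the control selected at $z_j$, $j>k$, is attained at $w_k$. Using (\ref{id}), the entries after $m$ sweeps are
\begin{gather*}
V^m(z_j)=\alpha(a+b)+\alpha C-\beta r=a-\delta\ \ (j>k),\qquad V^m(c_{k,m})=\beta V_k(z_k)=\beta a,\\
V^m(w_k)=A-\delta,\qquad V^m(w_j)=-\beta b=-b+\delta\ \ (j\neq k).
\end{gather*}
Obtain $V_{k+1}$ from $V^m$ by adding $\delta$ at $w_k$, at $c_{k,m}$ and at $z_j$ for $j>k$, and by subtracting $\delta$ at $w_j$ for $j\neq k$. Then (\ref{pert}) holds, and so does (\ref{inv2}) at time $k+1$.

\emph{Step 5: The loss.} By Step 3 and Lemma \ref{l2}, the policies $\mu_k$ belong to a run of (\ref{opi}) on a problem satisfying (D2), and $L_k=\|\hat J_{k,\mu_k}\|$. Since $\hat J_{k,\mu_k}(w_k)=C$,
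\begin{align*}
L_k\geq\hat J_{k,\mu_k}(z_{k+1})\geq\alpha(a+b)+\alpha C=\alpha p,
\end{align*}
as required. \hfill$\square$

\end{document}
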